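\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cG}{\mathcal G}\newcommand{\cV}{\mathcal V}\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cR}{\mathcal R}\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}\newcommand{\cY}{\mathcal Y}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\newcommand{\OPT}{{\rm OPT}}\newcommand{\val}{{\rm val}}
\newcommand{\cut}{{\rm cut}}\newcommand{\ex}{{\rm ex}}\newcommand{\E}{\mathbb E}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

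\title{Random Labels Make Total Variation Minimization Local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation (TV) minimization learns the labels of a network-structured dataset from a few labeled nodes. Its appeal for massive data rests on message passing, yet in the worst case the number of rounds must grow with the diameter of the graph. We prove that this obstacle disappears, on every weighted graph, once the labeled nodes include a random sample. If each node is labeled with probability $p$, then $\tilde O(1/(\varepsilon p))$ rounds of short messages produce a signal each of whose level sets is an exact minimum cut for weights perturbed by a factor of at most $1+\varepsilon$. The number $N$ of nodes and the spread of the weights enter only through logarithms, and the label values may be chosen by an adversary who has seen the sample. The TV of the output is within a factor $1+\varepsilon$ of the minimum. Under the network nullspace property, a clustered signal is recovered exactly in $\tilde O(1/p)$ rounds. Both round counts are optimal up to logarithmic factors. The proof rests on a structural fact: in any weighted graph, a random sample can absorb the long flows of all nodes at once, along paths of length $O(p^{-1}\log N)$.
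\end{abstract}

\section{Introduction}

Many large datasets come with a network structure. Users are linked to their contacts, sensors to nearby sensors, and pixels to adjacent pixels. Usually only a small fraction of the data points carry a label. Semi-supervised learning infers the others from the assumption that labels rarely change across strong edges. Minimizing the total variation (TV) subject to the known labels expresses this assumption and still permits jumps between clusters. For binary labels it is the minimum cut method of \citet{BC01}.

\citet{JHMJ16} put forward two reasons for using TV minimization on massive data. It recovers clustered signals exactly under a nullspace condition, and it can be carried out by message passing, in which each node talks only to its neighbours. There is a gap between these two statements. The first concerns the exact minimizer, which depends on the whole graph. After $K$ rounds of message passing, a node has heard only from nodes within distance $K$. The method is both accurate and scalable only if $K$ can stay small while the graph grows.

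In this paper, we determine how large $K$ has to be when the labeled nodes are drawn at random, each with probability $p$. Up to logarithmic factors, $1/p$ rounds suffice on every weighted graph, and no algorithm can do better in general. The number of rounds is thus governed by the number of data points per label. No assumption on diameter, degrees, expansion or geometry is needed.

\subsection{Existing Work}

The sparse label propagation (SLP) algorithm of \citet{JHMJ16} applies a primal-dual method to TV minimization, whose dual is a network flow problem \citep{JHM19}. \citet{J18} bounds the error of its averaged iterates by $c/K$. The constant $c$ can be of the order of the total edge weight, which may far exceed the TV of a clustered signal. The same paper uses a chain graph with two labeled nodes to show that no message passing method is substantially faster in the worst case. The local flow algorithm of \citet{C10} for bounded degrees also has an additive error proportional to the size of the graph.

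General distributed algorithms with short messages compute a maximum flow in $(\sqrt N+D)N^{o(1)}$ rounds approximately \citep{GKKLP18} and in $(\sqrt N+D)N^{1/2+o(1)}$ rounds exactly \citep{V23}, where $D$ is the diameter. For arbitrary terminals, $\tilde\Omega(\sqrt N+D)$ rounds are necessary even to approximate a minimum cut \citep{DS12}. We are not aware of an earlier guarantee of relative accuracy or exact recovery, valid on all graphs, that uses random labels to escape these bounds.

Several of our tools are borrowed. Random nodes hit any fixed long path, a fact used for reachability by \citet{UY91}. This does not suffice here, because the relevant flows depend on the sample. Our notion of solution is the fair cut of \citet{LNPS23}, see also \citet{LL25}. Its use for exact recovery follows the idea of certified algorithms \citep{MM20}. Our inner solver uses the area-convex regularizer of \citet{S17}, and its potentials resemble the moving cuts of \citet{HHS23}. A distributed flow solver with a round count nearly linear in the path length also appears in recent work on broadcast \citep{B26}. Our outer loop is modelled on the trimming step of \citet{SW19}.

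\subsection{Contributions and Outline}

Section~\ref{sec:problem} states the learning problem and the message passing model. Section~\ref{sec:alg} describes an algorithm which we call fair label propagation (FLP). Section~\ref{sec:main} contains the main results. There we introduce \emph{absorbing} sampling sets, a condition which involves neither the labels nor the clusters. We show that random sets are absorbing in every weighted graph, and that FLP is fast for every absorbing set. For a constant label rate, fixed accuracy and polynomially bounded weights, the number of rounds falls from $\tilde\Omega(\sqrt N+D)$ to a power of $\log N$. Section~\ref{sec:examples} gives matching lower bounds. Proofs are in the appendix.

\subsection{Notation}

We write $(a)_+=\max\{a,0\}$ and $(a)_-=\max\{-a,0\}$. For disjoint node sets, $W(\cA,\cB)$ is the total weight of the edges between them. The set of edges with exactly one end in $\cA$ is $\partial\cA$, and $W(\mathcal S)$ is the weight of an edge set $\mathcal S$. The weighted degree of node $i$ is $d_i$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, including powers of the number of bits in a label.

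\section{The Semi-Supervised Learning Problem}\label{sec:problem}

The data graph $\cG=(\cV,\cE,W)$ is simple, undirected and connected, and has $N\ge2$ nodes. We scale the weights so that $1\le W_{ij}\le\omega$ on every edge. Each node $i$ of the sampling set $\cM\subseteq\cV$ has a label $x_i$ from a known set $\cY$ of $2^b$ real numbers. The case $b=1$ is binary classification, and larger $b$ covers $b$-bit real labels. The learning problem is
\begin{equation}\label{eq:tv}
\OPT=\min\big\{\TV{\tilde x}:\tilde x\in\mathbb R^{\cV},\ \tilde x_i=x_i\text{ for }i\in\cM\big\},\qquad
\TV{\tilde x}=\sum_{\{i,j\}\in\cE}W_{ij}|\tilde x_i-\tilde x_j|.
\end{equation}
A signal that satisfies the constraints in \eqref{eq:tv} is called consistent.

Let $\cF=\{\cC_1,\cC_2,\dots\}$ be a partition of $\cV$, and let $\partial\cF$ be the set of edges between different clusters. A signal is clustered if it has the form $\sum_l a_l\mathbf 1_{\cC_l}$. The \emph{network nullspace property} (NNSP) holds for $\cF$ if
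\begin{equation}\label{eq:nnsp}
\sum_{\{i,j\}\in\cE\setminus\partial\cF}W_{ij}|u_i-u_j|\ \ge\ 2\sum_{\{i,j\}\in\partial\cF}W_{ij}|u_i-u_j|
\quad\text{for every $u$ that vanishes on }\cM.
\end{equation}
\citet{JHMJ16} show that, under \eqref{eq:nnsp}, the TV distance from a minimizer of \eqref{eq:tv} to the true signal is at most six times the TV distance from the true signal to the clustered signals.

Message passing proceeds in synchronous rounds. In each round, every node computes locally with real numbers and sends one message to all its neighbours. Initially a node knows the weights of its edges and its label, if it has one. All nodes know $\cY$ and the parameters of the algorithm, and they share a short string of random bits which is independent of the input.

Problem \eqref{eq:tv} cannot be solved exactly in few rounds, even with random labels (Theorem~\ref{thm:lower}). A nearly minimal TV, on the other hand, is too weak for exact recovery, since it allows small clusters to be lost entirely. We aim for a guarantee that holds in every part of the graph.

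\begin{definition}\label{def:fair}
Let $\gamma\ge1$. A set $\cA\subseteq\cV$ is \emph{$\gamma$-fair} relative to $\cM$ if, for both sides $\cA'\in\{\cA,\cV\setminus\cA\}$ and every $\cT\subseteq\cA'\setminus\cM$,
\[
W(\cT,\cV\setminus\cA')\le\gamma\,W(\cT,\cA'\setminus\cT).
\]
A consistent signal $\hat x$ is \emph{$\gamma$-fair} if all its level sets $\{i:\hat x_i>\tau\}$ are $\gamma$-fair relative to $\cM$.
\end{definition}

A $\gamma$-fair set becomes an exact minimum cut, among the sets that agree with it on $\cM$, when the weights of its own boundary edges are divided by $\gamma$ (Lemma~\ref{lem:accurate}). For binary labels, a $\gamma$-fair binary signal therefore solves \eqref{eq:tv} exactly for weights that are each within a factor $\gamma$ of the given ones.

\section{Fair Label Propagation for Semi-Supervised Learning}\label{sec:alg}

FLP takes an integer $h\ge1$, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. It uses the following constants, which we have not optimized:
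\begin{equation}\label{eq:par}
\begin{aligned}
&\Lambda=4N^2\omega, &&\varepsilon_0=\frac{\varepsilon}{2b}, &&\nu=\frac{\varepsilon_0\delta}{28Nb}, &&J=\Big\lceil\log_4\frac\Lambda\nu\Big\rceil,\\
&\beta=\frac{\varepsilon_0}{16J}, &&\ell=\Big\lceil\log_2\frac{2N\Lambda}{\nu}\Big\rceil, &&\alpha=\frac1{20\ell}, &&\eta=\frac{\alpha^2\beta}{288h},\\
&\zeta=\frac{\nu}{6\ell}, &&\rho=\frac{\zeta}{24\Lambda}, &&k=\Big\lceil\log_2\frac{120\Lambda}{\zeta}\Big\rceil, &&T=\Big\lceil\frac{12}{\eta}\ln\frac\Lambda\rho\Big\rceil .
\end{aligned}
\end{equation}

The algorithm repeatedly solves flow problems of the following kind. A \emph{network} on a set $\cU\subseteq\cV\setminus\cM$ has the nodes of $\cU$, a source $s$ and a sink $t$. Every edge $\{i,j\}$ of $\cG$ within $\cU$ gives two \emph{inner arcs} $(i,j)$ and $(j,i)$. There are also arcs $(s,i)$ and $(i,t)$ for $i\in\cU$, and an arc $(s,t)$. The capacities $c$ are nonnegative, sum to at most $\Lambda$, and satisfy
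\begin{equation}\label{eq:net}
\beta W_{ij}\le c_{ij}\le2W_{ij}\ \text{ on inner arcs},\qquad c_{si}+c_{it}\ge\beta\,W(\{i\},\cV\setminus\cU)\ \text{ for }i\in\cU.
\end{equation}
For $\cX\subseteq\cU$, let $\cut(\cX)$ be the capacity of the arcs leaving $\cX\cup\{s\}$. The minimum $F$ of $\cut(\cX)$ is the maximum flow value.

A \emph{pseudoflow} assigns a number $g_{ij}\in[0,c_{ij}]$ to each inner arc. Its excess at node $i$ and its value are
\[
e_i(g)=c_{si}-c_{it}+\sum_j(g_{ji}-g_{ij}),\qquad \val(g)=c_{st}+\sum_{i\in\cU}\big(c_{si}-e_i(g)_+\big).
\]
A \emph{potential} is a vector $z\in[0,1]^{\cU}$, extended by $z_s=1$ and $z_t=0$. Its cost with allowance $\eta$ is
\[
C_\eta(z)=\sum_{\text{all arcs }(i,j)}c_{ij}\,(z_i-z_j-\eta)_+ .
\]

Algorithm~\ref{alg:pot} finds a potential whose cost is essentially at most the value of a pseudoflow. It keeps a number $\theta_{ij}$ on each inner arc and a number $q_i$ at each node, and uses the maps
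\begin{equation}\label{eq:maps}
\mathsf G_{ij}(z)=\min\Big\{c_{ij},\ \rho\exp\frac{\theta_{ij}+z_i-z_j-z_i^2-z_j^2}{12}\Big\},\qquad
\mathsf Z_i(g)={\rm clip}_{[0,1]}\frac{q_i+e_i(g)}{2\mu_i(g)},
\end{equation}
where $\mu_i(g)=\sum_j(g_{ij}+g_{ji})$. If node $i$ has no inner arc, we set $\mathsf Z_i=1$ when $q_i+e_i>0$ and $\mathsf Z_i=0$ otherwise.

\begin{algorithm}[ht]
\caption{Potentials by Message Passing}\label{alg:pot}
\begin{algorithmic}[1]
\Require a network
\State $\theta\gets0$, $q\gets0$
\For{$n=1,\dots,T$}
\State $\tilde z\gets0$
\State \textbf{repeat} $k$ times: $\tilde z\gets\mathsf Z(\mathsf G(\tilde z))$, rounded to the nearest multiple of $2^{-k}$; node $i$ sends $\tilde z_i$
\State $g^n\gets\mathsf G(\tilde z)$, $z^n\gets\mathsf Z(g^n)$
\State $\theta_{ij}\gets\theta_{ij}+\tilde z_i-\tilde z_j$ on all inner arcs, and $q_i\gets q_i+e_i(g^n)$ at all nodes
\EndFor
\Ensure the averages $\bar z$ of $z^1,\dots,z^T$ and $\bar g$ of $g^1,\dots,g^T$
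\end{algorithmic}
\end{algorithm}

We cannot simply threshold $\bar z$. The cost $C_\eta$ ignores small differences, so a level set may cut very heavy edges. Algorithm~\ref{alg:round} instead fixes only one side of the threshold and then solves again. To merge a node into $s$ or $t$ means to identify the two nodes, add the capacities of parallel arcs, and delete loops, arcs into $s$ and arcs out of $t$.

\begin{algorithm}[ht]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\Require a network
\For{$n=1,\dots,\ell$}
\State run Algorithm~\ref{alg:pot} on the current network, then toss a fresh shared coin
\State on heads, merge all nodes with $\bar z_i\ge\frac12$ into $s$; on tails, merge all with $\bar z_i\le\frac12$ into $t$
\EndFor
\Ensure the pseudoflow $g=\bar g$ of the first run, and the set $\cX$ of nodes merged into $s$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fair} computes a fair set between two disjoint sets $\cV_1$ and $\cV_0$ whose union contains $\cM$. The remaining nodes are called free. The algorithm maintains a set $\cA$ and numbers $f_{ij}=-f_{ji}$ on the edges with at least one free end. We write $\ex_i=\sum_jf_{ji}$. Edges leaving $\cA$ are kept nearly saturated. Each phase routes most of the resulting excess away, and nodes where it gets stuck change sides.

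\begin{algorithm}[ht]
\caption{Fair Label Propagation for One Threshold}\label{alg:fair}
\begin{algorithmic}[1]
\Require disjoint sets $\cV_1,\cV_0$ with $\cM\subseteq\cV_1\cup\cV_0$
\State $\cA\gets\cV_1$; $f_{ij}\gets W_{ij}$ for $i\in\cA$, $j\notin\cA$, and $f\gets0$ on the other edges
\For{$2J$ phases}
\State $\cU\gets\cV\setminus(\cA\cup\cV_0)$, $f\gets(1-\beta)f$ \label{st:scale}
\State $c_{ij}\gets W_{ij}-f_{ij}$, $c_{si}\gets(\ex_i)_+$, $c_{it}\gets(\ex_i)_-$ for $i,j\in\cU$, and $c_{st}\gets0$
\State for $i\in\cU$: raise $f_{ij}$ by $\beta W_{ij}$ if $j\in\cA$, and to $W_{ij}$ if $j\in\cV_0$; add each increase to $c_{it}$ \label{st:push}
\State run Algorithm~\ref{alg:round} on this network to get $g$ and $\cX$
\State $f_{ij}\gets f_{ij}+g_{ij}-g_{ji}$ on the edges within $\cU$ \label{st:add}
\State raise $f_{ij}$ to $W_{ij}$ for $i\in\cX$, $j\in\cU\setminus\cX$; then $\cA\gets\cA\cup\cX$ \label{st:sat}
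\State exchange the sides: $\cA\gets\cV\setminus\cA$, $f\gets-f$, and swap $\cV_1$ with $\cV_0$ \label{st:swap}
\EndFor
\Ensure $\cA$
\end{algorithmic}
\end{algorithm}

The full FLP algorithm is a binary search over $\cY=\{y_0<\dots<y_{2^b-1}\}$. Start with $\cA_0=\cV$ and $\cA_{2^b}=\emptyset$. In stage $n=1,\dots,b$, put $\Delta=2^{b-n}$. For each odd multiple $r<2^b$ of $\Delta$, compute $\cA_r$ by Algorithm~\ref{alg:fair} with
\begin{equation}\label{eq:stage}
\cV_1=\cA_{r+\Delta}\cup\{i\in\cM:x_i\ge y_r\},\qquad
\cV_0=(\cV\setminus\cA_{r-\Delta})\cup\{i\in\cM:x_i<y_r\}.
\end{equation}
The output is $\hat x_i=\max\{y_r:i\in\cA_r\}$.

Every step is local. The runs within a stage have disjoint sets of free nodes, so they proceed simultaneously. Both free ends of an edge keep identical copies of its variables, and $c_{st}$ is never needed. Besides the rounded numbers $\tilde z_i$, a node only announces the bits of the rank of its label, or the side it has moved to.

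\section{When is Message Passing Fast?}\label{sec:main}

A \emph{path family} assigns nonnegative weights to simple paths of $\cG$. It is \emph{feasible} if the paths through each edge $\{i,j\}$ have total weight at most $W_{ij}$. Let $m_h(i)$ be the largest total weight of a feasible family whose paths all start at $i$ and have exactly $h$ edges. This measures how much flow can leave $i$ and keep going for $h$ steps. It is small inside a small, weakly attached cluster, however heavy the edges within that cluster are.

\begin{definition}\label{def:abs}
The sampling set $\cM$ is \emph{$h$-absorbing} if there is a feasible family of paths, each with at most $h$ edges and ending in $\cM$, in which the paths starting at $i$ have total weight at least $m_h(i)/h$ for every $i\notin\cM$.
\end{definition}

A single family has to serve all nodes at once. Any superset of an $h$-absorbing set is again $h$-absorbing. Our first result says that random sets are absorbing, with no dependence on the weights.

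\begin{theorem}\label{thm:random}
Let $\cM$ contain each node of $\cG$ independently with probability at least $p$. For every $\delta\in(0,1)$ and every integer $h\ge2080\,p^{-1}\ln(2N/\delta)$, the set $\cM$ is $h$-absorbing with probability at least $1-\delta$.
\end{theorem}

The second result turns absorption into a bound on the number of rounds. Put $L=\ln\big(2N\omega b/(\varepsilon\delta)\big)$.

\begin{theorem}\label{thm:alg}
Let $\cM$ be $h$-absorbing. For any labels, FLP outputs a $(1+\varepsilon)$-fair signal with probability at least $1-\delta$. It takes $O(hb^2L^7/\varepsilon)$ rounds, with messages of $O(L)$ bits.
\end{theorem}

Together they give our main result.

\begin{theorem}\label{thm:main}
Let $\cG$ be any data graph and let $0<\varepsilon\le1/4$. Suppose that $\cM$ includes a sample which contains each node independently with probability at least $p$. The rest of $\cM$ and all label values may depend on this sample. With probability at least $1-2\delta$, FLP with $h=\lceil2080\,p^{-1}\ln(2N/\delta)\rceil$ outputs a $(1+\varepsilon)$-fair signal $\hat x$ after
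\[
O\Big(\frac{b^2L^8}{\varepsilon p}\Big)
\]
rounds. This signal satisfies
\begin{equation}\label{eq:approx}
\TV{\hat x}\le(1+\varepsilon)\,\OPT.
\end{equation}
Moreover, for every partition $\cF$ with the NNSP and every consistent signal $x$,
\begin{equation}\label{eq:stable}
\TV{\hat x-x}\le\frac{6+3\varepsilon}{1-2\varepsilon}\ \min_{a_1,a_2,\dots}\Big\|x-\sum_la_l\mathbf 1_{\cC_l}\Big\|_{\rm TV}.
\end{equation}
In particular, if $x$ is clustered according to such a partition and $\cM\neq\emptyset$, then $\hat x=x$.
\end{theorem}

Exact recovery already holds for $\varepsilon=1/4$, that is, after $\tilde O(1/p)$ rounds. As $\varepsilon\to0$, the constant in \eqref{eq:stable} tends to the constant $6$ known for the exact minimizer. The algorithm does not know the partition and never computes the path family of Definition~\ref{def:abs}.

\section{Examples and Lower Bounds}\label{sec:examples}

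For the lower bounds we allow far more than our model does. A \emph{$K$-round algorithm} is any randomized rule which outputs a consistent signal, and whose value at a node depends only on $\cG$, on $\cM$, on shared random bits and on the labels within distance $K$.

\subsection{Chain graph}

Take a long chain whose signal is either identically $0$ or identically $1$. Both signals are clustered, and \eqref{eq:nnsp} holds for the partition with one cluster. With probability $(1-p)^{K+1}$, an end node sees no label within distance $K$ and has to guess. For $p\le1/2$, exact recovery with a small failure probability therefore needs $\Omega(1/p)$ rounds.

\subsection{Layered graph}

The distance to the nearest label is not the only obstacle. If every node of a chain is replaced by a large layer, all nodes typically have labeled neighbours. Such a graph still forces the full factor $1/(\varepsilon p)$.

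\begin{theorem}\label{thm:lower}
Let $0<p\le1/2$ and $K\ge1$. There are an unweighted graph with $O((K+1/p)^4)$ nodes and two binary signals on it with the following property. If each node is labeled independently with probability $p$, then every $K$-round algorithm, on one of the two signals, has
\[
\TV{\hat x}>\Big(1+\frac1{10(1+pK)}\Big)\OPT
\]
with probability at least $1/3$.
\end{theorem}

Hence \eqref{eq:approx} with $\varepsilon\le1/20$ requires $K\ge1/(20\varepsilon p)$.

\subsection{A heavy edge}

Theorem~\ref{thm:main} fails for the original SLP iteration. That iteration starts at zero, uses step size $1/d_i$ at node $i$, and keeps its dual variables in $[-1,1]$. For a set $\cT$ of unlabeled nodes, one step therefore changes $\sum_{i\in\cT}d_i\hat x_i$ by at most $W(\partial\cT)$. Let $\cT$ be two nodes joined by an edge of weight $\omega$ and attached to the rest by one edge of weight $1$. If the true signal is identically $1$, SLP needs more than $\omega$ steps to raise both values to $1/2$. The round count of FLP is polylogarithmic in $\omega$.

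\section{Conclusions}

With random labels, TV minimization can be solved to accuracy $\varepsilon$ by $\tilde O(1/(\varepsilon p))$ rounds of message passing on every weighted graph, and this is optimal up to logarithmic factors. The output keeps the exact and stable recovery guarantees of the true minimizer. Our constants and logarithmic factors are large, and we make no claim about the practical speed of FLP. It would be useful to reduce these factors and to remove the shared random bits.

\appendix
\section*{Appendix - Proof of Main Results}

We first prove Theorem~\ref{thm:random} by comparing the sample with an independent ghost sample. Lemma~\ref{lem:allow} then shows that, for an absorbing set, the allowance $\eta$ barely reduces the minimum cost in any network. This is the only place where absorption is used. Lemmas~\ref{lem:pot}, \ref{lem:round} and \ref{lem:fair} analyze the three algorithms, and Lemma~\ref{lem:accurate} derives accuracy from fairness. The lower bound comes last.

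We use the following theorem of \citet{L76} and \citet{Ch77}. For $\cZ\subseteq\cV$, let $\kappa_i$ be the largest weight of a feasible family of paths from $i$ to $\cZ\setminus\{i\}$. Then some feasible family of paths between distinct nodes of $\cZ$ has total weight $\frac12\sum_{i\in\cZ}\kappa_i$. In this family, the paths with an end at $i\in\cZ$ weigh at most $\kappa_i$, so they weigh exactly $\kappa_i$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $n=\lceil64\ln(2N/\delta)\rceil$ and $p_0=p/(2n)$, and write $m_i=m_h(i)$. Since $n\le65\ln(2N/\delta)$, we have $h\ge32n/p=16/p_0$.

\emph{Step 1: routing to a thin sample.} Independently colour each node blue with probability $p_0$ and red with probability $p_0$, and leave it uncoloured otherwise. Let $\cZ$ be the set of coloured nodes and $\cR$ the set of blue nodes. Take a family that attains $m_i$, stop each path at its first node in $\cZ\setminus\{i\}$, and discard the paths without such a node. The remaining weight is at most $\min\{\kappa_i,m_i\}$. Hence
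\[
\E\min\{\kappa_i,m_i\}\ge m_i\big(1-(1-2p_0)^h\big)\ge m_i/2 .
\]

For each $\cZ$, fix a Lov\'asz--Cherkassky family, without looking at the colours. Keep the paths with one red and one blue end, and let them start at the red end. Multiply the weights of those that start at $i$ by $\min\{1,m_i/\kappa_i\}$. The result is a feasible family of paths ending in $\cR$. Let $X_i$ be its weight starting at $i$. Then $X_i\le m_i$, and $X_i=0$ unless $i$ is red. Given $\cZ$, a path with an end at $i$ is kept and starts at $i$ with probability $1/4$. The event $i\in\cZ$ is independent of $\kappa_i$, so
\[
\E X_i=2p_0\cdot\tfrac14\,\E\min\{\kappa_i,m_i\}\ge p_0m_i/4 .
\]

Now average this family over the red nodes, conditionally on $\cR$. The average is feasible, depends only on $\cR$, and its paths end in $\cR$. Its weight starting at $i$ is $Y_i=\E[X_i\mid\cR]$, and
\[
0\le Y_i\le\frac{p_0}{1-p_0}\,m_i\le2p_0m_i,\qquad \E Y_i\ge p_0m_i/4 .
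\]

\emph{Step 2: serving all nodes.} We may couple $\cM$ with independent samples $\cR_1,\dots,\cR_n$ of rate $p_0$ and $\cR_0$ of rate $p/2$ so that $\cM$ contains all of them. Average the $n$ families that Step~1 gives for $\cR_1,\dots,\cR_n$. If $m_i>0$, the $n$ variables $Y_i/(2p_0m_i)$ are independent, lie in $[0,1]$ and have mean at least $1/8$. By the Chernoff bound, the averaged weight starting at $i$ is at least $p_0m_i/8$, except with probability $e^{-n/64}\le\delta/(2N)$.

\emph{Step 3: shortening.} The averaged family is independent of $\cR_0$. For each path with more than $h$ edges, look at the $h$ nodes after its start. Stop the path at the first of them in $\cR_0$, and discard it if there is none. A path is discarded with probability at most $e^{-ph/2}\le e^{-16n}$. By Markov's inequality, node $i$ loses more than half its weight with probability at most $2e^{-16n}\le\delta/(2N)$. With probability at least $1-\delta$, every node therefore keeps a weight of at least $p_0m_i/16\ge m_i/h$.
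\end{proof}

\begin{lemma}\label{lem:allow}
If $\cM$ is $h$-absorbing, then $C_{2\eta}(z)\ge(1-\alpha)F$ for every network and every potential $z$.
\end{lemma}
\begin{proof}
Put $a=\alpha/6$ and $\eta'=2\eta=a^2\beta/(4h)$, and write $C=C_{\eta'}(z)$. Let $\cZ=\{i\in\cU:a\le z_i\le1-a\}$ and $m=\sum_{i\in\cZ}m_h(i)$.

We first bound $m$. Take the paths of Definition~\ref{def:abs} that start in $\cZ$, and stop each one when it first leaves $\cU$. Suppose such a path starts at $i$ and leaves $\cU$ from node $j$. Split its weight in the ratio $c_{jt}:c_{sj}$. Send the first part from $i$ along the path to $j$ and on to $t$. Send the second part from $s$ to $j$ and backwards along the path to $i$. By \eqref{eq:net}, these directed paths respect all capacities after their weights are multiplied by $\beta$. Each has at most $h$ arcs, and $z$ drops by at least $a$ along it. The terms $(z_u-z_v-\eta')_+$ over its arcs $(u,v)$ thus sum to at least $a-h\eta'\ge a/2$. Consequently
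\begin{equation}\label{eq:mass}
C\ge\beta\cdot\frac mh\cdot\frac a2 .
\end{equation}

Next take a maximum flow that never uses two opposite arcs, and decompose it into simple $s$--$t$ paths of total weight $F$. We bound the total weight of their visits to $\cZ$. Consider the visits to a node $i$ that are followed by at least $h$ further nodes of $\cU$. They give paths in $\cG$ that start at $i$, have $h$ edges, and load each edge with at most twice its weight. These visits therefore weigh at most $2m_h(i)$. Each path makes at most $h$ other visits. So the visits to $\cZ$ weigh at most $2m+hF$.

Let $\hat z$ be $z$ clipped to $[2a,1-2a]$. On every arc,
\[
\hat z_i-\hat z_j\le(z_i-z_j-\eta')_++\eta'\,\mathbf 1[i\in\cZ].
\]
For $i\in\cZ$ this holds because clipping is monotone and $1$-Lipschitz. For $z_i<a$ the left side is at most zero. For $z_i>1-a$ it is at most $(1-2a-z_j)_+$, and $1-2a\le z_i-\eta'$. Summing along the flow paths and using \eqref{eq:mass},
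\[
(1-4a)F\le C+\eta'(2m+hF)\le(1+a)C+aF .
\]
Hence $C\ge(1-6a)F$.
\end{proof}

Summing $e_i(g)$ over $i\in\cX$ gives, for every pseudoflow $g$ and every $\cX\subseteq\cU$, the identity
\begin{equation}\label{eq:gap}
\cut(\cX)-\val(g)=\sum_{i\in\cU\setminus\cX}e_i(g)_++\sum_{i\in\cX}e_i(g)_-+\sum_{i\in\cX,\ j\in\cU\setminus\cX}(c_{ij}-g_{ij}+g_{ji}).
\end{equation}
All terms on the right are nonnegative. In particular, $\val(g)\le F$.

\begin{lemma}\label{lem:pot}
The output of Algorithm~\ref{alg:pot} satisfies $C_\eta(\bar z)\le\val(\bar g)+\zeta$.
\end{lemma}
\begin{proof}
\emph{The inner loop.} We use the maximum norm. The function $z_i-z_j-z_i^2-z_j^2$ is $4$-Lipschitz on $[0,1]^2$, so $\ln\mathsf G$ is $\frac13$-Lipschitz. If $\ln g$ moves along a segment at unit speed, then $e_i(g)$ and $\mu_i(g)$ change at rate at most $\mu_i(g)$. The quotient that defines $\mathsf Z_i$ in \eqref{eq:maps} then changes at rate at most $\frac12+1$ while it lies in $[0,1]$. Thus $\mathsf Z\circ\mathsf G$ is a $\frac12$-contraction of $[0,1]^{\cU}$. After $k$ rounded steps, $\tilde z$ is within $2\cdot2^{-k}$ of its fixed point. Therefore
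\[
\|z^n-\tilde z\|_\infty\le\xi:=3\cdot2^{-k}\le\zeta/(40\Lambda).
\]

\emph{The outer loop.} On pairs of a potential and a pseudoflow, define
\[
R(z,g)=\sum_{\text{inner }(i,j)}g_{ij}\Big(z_i^2+z_j^2+12\ln\frac{g_{ij}}{\rho}-12\Big),
\]
with $0\ln0=0$. Each summand is convex. Indeed, its Hessian has the block $2g_{ij}I$ in $(z_i,z_j)$, with Schur complement $(12-2z_i^2-2z_j^2)/g_{ij}>0$. There are at most $\Lambda$ inner arcs and $g_{ij}\le\Lambda$, so
\begin{equation}\label{eq:R}
-\frac\zeta2=-12\rho\Lambda\le R(z,g)\le12\ln(\Lambda/\rho)\sum g_{ij}\le T\eta\sum g_{ij}.
\end{equation}

Let $q^n$, $\theta^n$ and $\tilde z^n$ be the values at the end of iteration $n$. Put $q^0=0$, $\vartheta^0=0$ and
\[
\vartheta^n_{ij}=\theta^n_{ij}+(z^n_i)^2+(z^n_j)^2-(\tilde z^n_i)^2-(\tilde z^n_j)^2 .
\]
Then $\vartheta^n_{ij}-\vartheta^{n-1}_{ij}$ differs from $z^n_i-z^n_j$ by at most $10\xi$. Define
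\[
\Phi_n=\max_{z,g}\ \langle q^n,z\rangle+\langle\vartheta^n,g\rangle-R(z,g).
\]
For $n\ge1$, the formulas \eqref{eq:maps} say that each coordinate of $(z^n,g^n)$ is optimal when the others are held fixed. The objective is concave, it is differentiable at this point, and the domain is a box. Hence $(z^n,g^n)$ attains $\Phi_n$. Using the same point in $\Phi_{n-1}$ gives
\[
\Phi_n-\Phi_{n-1}\le\langle e(g^n),z^n\rangle+\sum g^n_{ij}(z^n_i-z^n_j)+10\xi\Lambda
=\sum_i(c_{si}-c_{it})z^n_i+10\xi\Lambda .
\]
By \eqref{eq:R} we have $\Phi_0\le\zeta/2$, and so
\[
\Phi_T/T\le\sum_i(c_{si}-c_{it})\bar z_i+3\zeta/4 .
\]
For a lower bound on $\Phi_T$, choose $z_i=\mathbf 1[e_i(\bar g)>0]$ and $g_{ij}=c_{ij}\mathbf 1[\bar z_i-\bar z_j>\eta]$. Since $q^T=Te(\bar g)$, \eqref{eq:R} gives
\[
\Phi_T/T\ge\sum_ie_i(\bar g)_++\sum_{\text{inner }(i,j)}c_{ij}(\bar z_i-\bar z_j-\eta)_+-\zeta/4 .
\]
Combining the two bounds and adding $c_{st}+\sum_ic_{si}$ to both sides yields
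\[
c_{st}+\sum_i\big(c_{si}(1-\bar z_i)+c_{it}\bar z_i\big)+\sum_{\text{inner }(i,j)}c_{ij}(\bar z_i-\bar z_j-\eta)_+\le\val(\bar g)+\zeta .
\]
The left side is at least $C_\eta(\bar z)$.
\end{proof}

\begin{lemma}\label{lem:round}
If $\cM$ is $h$-absorbing, the output of Algorithm~\ref{alg:round} satisfies $\E[\cut(\cX)-\val(g)]\le F/8+\nu$.
\end{lemma}
\begin{proof}
Merging preserves \eqref{eq:net}, because a neighbour $j$ of $i$ that leaves $\cU$ adds at least $\beta W_{ij}$ to $c_{si}$ or to $c_{it}$. It does not increase the total capacity. Let $F_n$ be the maximum flow value after $n$ iterations.

Let $\bar z$ be the potential found in iteration $n+1$. Put $z'=\min\{2\bar z,1\}$ on heads and $z'=(2\bar z-1)_+$ on tails. If $\bar z$ drops by $d$ along an arc, the two possible drops $d_1,d_2$ of $z'$ sum to $2d$ and do not have opposite signs. So $(d_1-2\eta)_++(d_2-2\eta)_+\le2(d-\eta)_+$. Averaging over the coin and using Lemma~\ref{lem:pot},
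\[
\E\,C_{2\eta}(z')\le C_\eta(\bar z)\le F_n+\zeta .
\]
Nodes merged into $s$ have $z'=1$, and nodes merged into $t$ have $z'=0$. Thus $z'$ is a potential of the new network with the same cost. Lemma~\ref{lem:allow} gives $\E F_{n+1}\le(\E F_n+\zeta)/(1-\alpha)$. Since $(1-\alpha)^\ell\ge19/20$, we get $\E F_\ell\le\frac{20}{19}(F+\ell\zeta)$.

Each node survives an iteration with conditional probability at most $1/2$. If none survives to the end, then $\cut(\cX)=F_\ell$. Otherwise $\cut(\cX)\le\Lambda$, and this case has probability at most $N2^{-\ell}\le\nu/(2\Lambda)$. Finally, Lemmas~\ref{lem:allow} and \ref{lem:pot}, with $C_\eta\ge C_{2\eta}$, give $\val(g)\ge(1-\alpha)F-\zeta$. Hence
\[
\E[\cut(\cX)-\val(g)]\le\Big(\frac1{19}+\frac1{20}\Big)F+3\ell\zeta+\frac\nu2\le\frac F8+\nu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fair}
Let $\cM$ be $h$-absorbing. Algorithm~\ref{alg:fair} outputs a set with $\cV_1\subseteq\cA\subseteq\cV\setminus\cV_0$. With probability at least $1-\delta/(Nb)$, this set is $(1+\varepsilon_0)$-fair relative to $\cV_1\cup\cV_0$.
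\end{lemma}
\begin{proof}
The inclusions hold throughout, and the sides are exchanged an even number of times. We claim that after $n$ phases, on all edges with a free end,
\begin{equation}\label{eq:inv}
|f_{ij}|\le W_{ij},\qquad\text{and}\qquad f_{ij}\ge(1-2n\beta)W_{ij}\quad\text{if }i\in\cA,\ j\notin\cA .
\end{equation}
After step~\ref{st:scale} we have $|f_{ij}|\le(1-\beta)W_{ij}$. So each inner capacity, and each increase in step~\ref{st:push}, lies between $\beta W_{ij}$ and $2W_{ij}$. This gives \eqref{eq:net}, with total capacity at most $4\sum_id_i\le\Lambda$. Steps~\ref{st:push}--\ref{st:sat} keep $|f_{ij}|\le W_{ij}$. An old boundary edge loses at most $2\beta W_{ij}$, and a new one is saturated in step~\ref{st:push} or step~\ref{st:sat}. Step~\ref{st:swap} preserves \eqref{eq:inv}. This proves the claim.

Define the defects
\[
D_{\rm out}=\sum_{\text{free }i\notin\cA}(\ex_i)_+,\qquad D_{\rm in}=\sum_{\text{free }i\in\cA}(\ex_i)_- .
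\]
Consider a phase that starts with these defects, and let $\Gamma=\cut(\cX)-\val(g)$. Since $F\le\sum_ic_{si}\le D_{\rm out}$, Lemma~\ref{lem:round} gives $\E\Gamma\le D_{\rm out}/8+\nu$. At nodes already in $\cA$, the phase does not increase $(\ex_i)_-$. After step~\ref{st:add} we have $\ex_i=e_i(g)$ on $\cU$, and step~\ref{st:sat} raises $f_{ij}$ by $c_{ij}-g_{ij}+g_{ji}$. By \eqref{eq:gap}, the outer defect is then at most $\Gamma$, and the inner defect is at most $D_{\rm in}+\Gamma$. Step~\ref{st:swap} exchanges the two.

Let $\Gamma'$ be the gap in the following phase. Then $\E\Gamma'\le(D_{\rm in}+\E\Gamma)/8+\nu$. The sum of the defects after both phases is at most $\Gamma+2\Gamma'$, whose expectation is at most $(D_{\rm out}+D_{\rm in})/4+4\nu$. The initial sum is at most $\Lambda$, so the final sum has expectation at most $4^{-J}\Lambda+6\nu\le7\nu$. By Markov's inequality it is at most $\varepsilon_0/4$, except with probability $28\nu/\varepsilon_0=\delta/(Nb)$.

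Assume this bound, and let $\cT$ be a set of free nodes outside $\cA$. Sum the excess over $\cT$ and use \eqref{eq:inv} with $4J\beta=\varepsilon_0/4$:
\[
(1-\varepsilon_0/4)\,W(\cT,\cA)-W\big(\cT,\cV\setminus(\cA\cup\cT)\big)\le\varepsilon_0/4 .
\]
Either $W(\cT,\cA)=0$ or $W(\cT,\cA)\ge1$. In both cases $(1-\varepsilon_0/2)W(\cT,\cA)\le W(\cT,\cV\setminus(\cA\cup\cT))$. Since $1/(1-\varepsilon_0/2)\le1+\varepsilon_0$, this is the required inequality. The other side is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By induction on the stage, the sets $\cA_r$ decrease with $r$ and satisfy $\cA_r\cap\cM=\{i\in\cM:x_i\ge y_r\}$. Hence the two sets in \eqref{eq:stage} are disjoint, $\hat x$ is consistent, and its level sets are the sets $\cA_r$. Each stage has at most $N$ runs with a free node. With probability at least $1-\delta$, all runs therefore succeed in the sense of Lemma~\ref{lem:fair}.

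We show by induction that the sets of stage $n$ are $\gamma^n$-fair relative to $\cM$, where $\gamma=1+\varepsilon_0$. The sets $\cV$ and $\emptyset$ are $1$-fair. Let $\cT\subseteq\cA_r\setminus\cM$, and put $\cT_1=\cT\cap\cA_{r+\Delta}$ and $\cT_2=\cT\setminus\cT_1$. The induction hypothesis for $\cA_{r+\Delta}$, and Lemma~\ref{lem:fair} for the free nodes $\cT_2$, give
\begin{align*}
W(\cT_1,\cV\setminus\cA_r)+W(\cT_1,\cT_2)&\le\gamma^{n-1}\,W(\cT_1,\cA_r\setminus\cT),\\
W(\cT_2,\cV\setminus\cA_r)&\le\gamma\,W(\cT_1,\cT_2)+\gamma\,W(\cT_2,\cA_r\setminus\cT).
\end{align*}
Multiply the first inequality by $\gamma$ and add the second to get $W(\cT,\cV\setminus\cA_r)\le\gamma^nW(\cT,\cA_r\setminus\cT)$. The other side follows in the same way from $\cA_{r-\Delta}$. Finally, $\gamma^b\le e^{\varepsilon/2}\le1+\varepsilon$.

The number of rounds is $O(bJ\ell Tk)$. By \eqref{eq:par}, the numbers $J$, $\ell$ and $k$ are $O(L)$, and $T=O(hbL^4/\varepsilon)$. Each message has $O(k)$ bits.
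\end{proof}

\begin{lemma}\label{lem:accurate}
Let $\cA$ be $\gamma$-fair relative to $\cM$, and let $W'$ arise from $W$ by dividing the weights on $\partial\cA$ by $\gamma$. Then $W'(\partial\cA)\le W'(\partial\cB)$ whenever $\cB\cap\cM=\cA\cap\cM$. For $\varepsilon\le1/4$, every $(1+\varepsilon)$-fair signal satisfies \eqref{eq:approx} and \eqref{eq:stable}.
\end{lemma}
\begin{proof}
Apply Definition~\ref{def:fair} to $\cA\setminus\cB$ and to $\cB\setminus\cA$. It shows that $W'(\partial(\cA\cap\cB))$ and $W'(\partial(\cA\cup\cB))$ are both at least $W'(\partial\cA)$. By submodularity of cuts, their sum is at most $W'(\partial\cA)+W'(\partial\cB)$. This proves the first claim. For $\gamma=1+\varepsilon$ it rearranges to
\[
W(\partial\cA)-W(\partial\cB)\le\varepsilon\,W(\partial\cB\setminus\partial\cA).
\]

Let $x$ be consistent and put $u=\hat x-x$. Take $\cA=\{\hat x>\tau\}$ and $\cB=\{x>\tau\}$. An edge $\{i,j\}$ lies in $\partial\cB\setminus\partial\cA$ only if $\tau$ is between $x_i$ and $x_j$, and only if the two sets disagree at $i$ or at $j$. Integration over $\tau$ therefore gives
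\begin{equation}\label{eq:coarea}
\TV{\hat x}-\TV x\le\varepsilon\sum_{\{i,j\}\in\cE}W_{ij}\min\big\{|x_i-x_j|,\ |u_i|+|u_j|\big\}.
\end{equation}
Choosing $x$ to be a minimizer proves \eqref{eq:approx}.

Now assume \eqref{eq:nnsp}. Let $I_u$ and $I_x$ be the parts of $\TV u$ and $\TV x$ that come from edges inside clusters. The edges in $\partial\cF$ contribute at most $I_u/2$ to $\TV u$. By the triangle inequality, the left side of \eqref{eq:coarea} is at least $I_u-2I_x-I_u/2$.

Multiply $u$ by an independent random sign on each cluster. This does not change $I_u$. On a boundary edge, the expected absolute difference becomes $\max\{|u_i|,|u_j|\}$. So \eqref{eq:nnsp} also gives $\sum_{\{i,j\}\in\partial\cF}W_{ij}(|u_i|+|u_j|)\le I_u$, and the right side of \eqref{eq:coarea} is at most $\varepsilon(I_x+I_u)$. It follows that
\[
\TV u\le\frac32I_u\le\frac{6+3\varepsilon}{1-2\varepsilon}\,I_x .
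\]
Subtracting a clustered signal from $x$ does not change $I_x$, which proves \eqref{eq:stable}.
\end{proof}

Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:random}, Theorem~\ref{thm:alg} and Lemma~\ref{lem:accurate}, because absorption does not involve the label values and passes to supersets. For its last assertion, $\TV{\hat x-x}=0$ makes $\hat x-x$ constant on the connected graph $\cG$, and this constant is zero on $\cM$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $r=1-p$, $\kappa=\lceil1/p\rceil$ and $\xi=1/(160(\kappa+K+1))$. Take a layer $\mathcal L_0$ of $\kappa B$ nodes and layers $\mathcal L_1,\dots,\mathcal L_{K+1}$ of $B$ nodes each, with $B$ even. Join consecutive layers completely. The two signals agree outside $\mathcal L_0$, and take each of the values $0$ and $1$ on half of every such layer. On $\mathcal L_0$, the first signal equals $1$ and the second equals $0$.

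Call $\cM$ typical if, for each layer and each label value, the fraction of the layer that is sampled and carries this value is within $\xi$ of its mean. This event is the same for both signals. By Chebyshev's inequality it has probability at least $2/3$ for some $B=O(K/\xi^2)$. Fix a typical $\cM$ and the random bits of the algorithm.

For a node set $\cA$, put $v_n=2|\cA\cap\mathcal L_n|/|\mathcal L_n|-1$. Then $W(\partial\cA)=B^2Q(v)$, where
\[
Q(v)=\frac\kappa2(1-v_0v_1)+\frac12\sum_{n=1}^K(1-v_nv_{n+1}).
\]
The function $Q$ is $(\kappa+K)$-Lipschitz on $[-1,1]^{K+2}$ in the maximum norm. Consider the first signal. If $\mathbf 1_{\cA}$ is consistent, then $v$ is within $2\xi$ of the box given by $2p-1\le v_0\le1$ and $|v_n|\le r$ for $n\ge1$. The set of all nodes not labeled $0$ has $v$ within $2\xi$ of $(1,r,\dots,r)$. Thus
\[
\OPT/B^2\le Q^*+\tfrac1{80}<1+pK,\qquad\text{where }Q^*=Q(1,r,\dots,r)\le\tfrac34+pK .
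\]

On the box, $r^2-v_nv_{n+1}\ge r(v_n-v_{n+1})$ for $n\ge1$, because $(r-v_n)(r+v_{n+1})\ge0$. Also $r-v_0v_1\ge p(r-v_1)$, as one checks at the two extreme values of $v_0$. Since $\kappa p\ge r$, we get $Q(v)\ge Q^*+r(r-v_{K+1})/2$ on the box. Apply this to the level sets $\{\hat x>\tau\}$ for $0<\tau<1$, and let $\bar v$ be the average of $v_{K+1}$ over $\tau$. Then
\[
\TV{\hat x}/B^2\ge Q^*+r(r-\bar v)/2-\tfrac1{80}.
\]

For the second signal the same bounds hold with $-\bar v$ in place of $\bar v$. The number $\bar v$ is the same for both signals, since $\mathcal L_{K+1}$ has distance $K+1$ from $\mathcal L_0$. For at least one of them, therefore,
\[
\big(\TV{\hat x}-\OPT\big)/B^2\ge\frac{r^2}2-\frac1{40}\ge\frac1{10}.
\]
This holds for every typical $\cM$ and all random bits, so one of the two signals fails with probability at least $1/3$.
\end{proof}

\end{document}
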